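# On the Limits of Spatial Degradation for Estimation and Detection in a Network Synchronization Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the standard discrete-time linear synchronization model, gains cannot increase across a vertex cutset that separates a target from the input. It has been suggested that estimation and detection performance follows the same pattern. We determine how badly this can fail, comparing one sensor at the target with the best single sensor on the cutset, for stationary Gaussian inputs and white Gaussian sensor noise. We first treat the variance explained by the Wiener smoother, the information rate, and the miss exponent. On every strongly connected graph, the worst ratio over weights (including self-weights) and input spectra equals the least number of cutset nodes that separate the target. When the spectral signal-to-noise ratio is at most $\rho$, we find the worst ratio over all networks exactly. It equals one if and only if $\rho\le1/3$, $\rho\le1$ and $\rho\le3$, respectively. Symmetric weights and a white input still permit a ratio approaching $m$ across an $m$-node cutset. For the variance explained by fixed-lag estimation, the worst ratio is exactly $1+\rho$, already for two-node cutsets.

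## I. Introduction

Sarker and Roy [1] showed that many input-output metrics of a scalar synchronization model have a *decrescence property*: the value at a target node is at most the largest value on any cutset separating it from the source. Roy, Sarker and Xue [2] extended the energy version to subsystems with vector states, under a local gain condition. Because signal-to-noise ratios (SNRs) inherit the property, Section V-A of [1] suggests that estimation and detection performance does too. Two earlier studies address related questions. Ye, Roy and Sundaram [3] solved a Kalman-filter sensor placement problem for single-input trees. Anguluri, Katewa, Roy and Pasqualetti [4] gave conditions under which a detector that observes a whole cutset does better, or worse, than one using sensors behind it.

Here we find how far the single-sensor comparison of [1] extends to statistical performance. Its theorems on gains are unaffected, but the suggested extension is false, and we construct networks that match explicit upper bounds on the failure. For three spectral metrics, the worst case on a given graph is a vertex connectivity (Theorem 1). At bounded SNR it is governed by a convex envelope, which gives sharp thresholds for decrescence (Theorems 2 and 3). For fixed-lag estimation, decrescence can fail at every SNR (Theorem 4). Symmetric weights do not restore decrescence of the spectral metrics (Theorems 5 and 6).

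Several ingredients are borrowed. The upper bounds start from Lemma 1 of [1], and the one in Theorem 1 is an elementary analogue of the cut-set bound [5]. The examples use frequency division, interference cancellation, and separation of signals by power level, as in [6]. Convexity thresholds and time sharing are familiar from detection theory [7]. The constructions must realize these effects with nonnegative averaging and one scalar state per node.

## II. Model and Goals

We consider the $n$-node model of [1], with source $s$ and a noisy sensor at a node $v$:
$$X(k+1)=AX(k)+e_su(k),\qquad y_v(k)=x_v(k)+\nu(k). \tag{1}$$
The matrix $A=[a_{vw}]$ is nonnegative. Its row sums are at most $1$, and at least one is smaller. Its digraph $\Gamma$ has an edge $w\to v$ when $v\ne w$ and $a_{vw}>0$, so $\Gamma$ does not restrict the self-weights $a_{vv}$. We assume that $\Gamma$ is strongly connected, which makes $A$ stable.

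The input is a zero-mean stationary Gaussian process with positive variance and bounded spectral density $S$. The noise $\nu$ is white and Gaussian, has unit variance, and is independent of $u$. The network is in steady state. With $z=e^{j\Omega}$, define
$$H_v=e_v^T(zI-A)^{-1}e_s,\qquad \alpha_v=\sqrt S\,|H_v|,\qquad \langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f\,d\Omega .$$
Thus $\alpha_v^2(\Omega)$ is the SNR at node $v$ and frequency $\Omega$. Its supremum over $v$ and $\Omega$ is the **peak SNR**.

Three standard performance measures [5], [8], [9] have the form
$$J_v=\langle W\phi(\alpha_v)\rangle. \tag{2}$$
We call them the **spectral metrics**, and drop a factor $1/2$ from the last two.

- **Smoothing:** the input variance explained by the noncausal Wiener filter. Here $W=S$ and $\phi(\alpha)=\alpha^2/(1+\alpha^2)$.
- **Information:** the mutual information rate between $u$ and $y_v$. Here $W=1$ and $\phi(\alpha)=\ln(1+\alpha^2)$.
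- **Detection:** the miss exponent when testing for the input's presence at a fixed false-alarm level. Here $W=1$ and $\phi(\alpha)=\ln(1+\alpha^2)-\alpha^2/(1+\alpha^2)$.

Each $\phi$ is increasing and Lipschitz, with $\phi(0)=0$. As $\alpha\to\infty$,
$$\phi(\alpha)\to1\quad\text{or}\quad\phi(\alpha)\sim2\ln\alpha. \tag{3}$$
We also consider **fixed-lag estimation**, with an integer lag $\Delta$:
$$K_v=\operatorname{Var}\big(E[u(0)\mid y_v(k),\,k\le\Delta]\big).$$
Larger values are better for all four metrics.

A **cutset** for a target $q\ne s$ is a set $C$ of nodes, excluding $s$ and $q$, that meets every directed path from $s$ to $q$. Our goal is to find the worst case of $J_q/\max_{c\in C}J_c$, and of the same ratio for $K$. Decrescence means that the ratio is at most $1$.

## III. Main Results: Limits of the Spatial Pattern

We begin with two lemmas. The first restates Lemma 1 of [1] in steady state.

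**Lemma 1.** *For any cutset $C$ there are numbers $g_c(l)\ge0$, with sums $\lambda_c=\sum_{l\ge1}g_c(l)$ satisfying $\sum_c\lambda_c\le1$, such that*
$$x_q(k)=\sum_{c\in C}\sum_{l\ge1}g_c(l)x_c(k-l),\qquad \alpha_q\le\sum_{c\in C}\lambda_c\alpha_c. \tag{4}$$

*Proof.* Let $Z$ consist of the nodes from which $q$ can be reached without visiting $C$. Then $s\notin Z$, and all edges entering $Z$ come from $C$. Hence $X_Z(k+1)=A_ZX_Z(k)+BX_C(k)$, for submatrices $A_Z$ and $B$ of $A$. Set $g_c(l)=e_q^TA_Z^{l-1}Be_c$. Since $B\mathbf 1\le(I-A_Z)\mathbf 1$, we have $\sum_c\lambda_c\le1$. Solving the recursion gives the identity, and the triangle inequality gives $|H_q|\le\sum_c\lambda_c|H_c|$. ∎

The same proof with $C=\{s\}$ shows that $|H_v|\le|H_s|$ for all $v$. In particular, $H_s$ does not vanish on the unit circle. The relative responses $T_v=H_v/H_s$ satisfy
$$T_s=1,\qquad |T_v|\le1,\qquad zT_v=\sum_wa_{vw}T_w\quad(v\ne s).$$

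The second lemma lets us work with finitely many frequencies.

**Lemma 2.** *Fix a network, distinct $\Omega_1,\dots,\Omega_m\in(0,\pi)$, and positive numbers $b_i,\mu_i$. There are inputs with peak SNR $\max_ib_i^2$ for which the numbers $J_v$, after a common rescaling, are arbitrarily close to*
$$\sum_{i=1}^m\mu_i\,\phi\big(b_i|T_v(\Omega_i)|\big). \tag{5}$$

*Proof.* Set $S=b_i^2/|H_s|^2$ on the band $\Omega_i\le|\Omega|\le\Omega_i+\pi\theta\mu_i/W_i$, where $W_i$ is the resulting value of $W$ at $\Omega_i$. Set $S=0$ elsewhere. By continuity, $J_v/\theta$ tends to (5) as $\theta\to0$. ∎

Some constructions first use only part of $\Gamma$, with every row sum below $1$. The missing edges then receive sufficiently small positive weights, which changes (5) arbitrarily little.

The next lemma routes frequency bands through a prescribed graph. A single node is only a low-pass filter. However, if lower bands are much weaker, attenuation pushes them below the noise while higher bands remain strong. For the spectral metrics, one node can therefore act as a band-pass filter.

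**Lemma 3.** *Let $G$ be an acyclic spanning subgraph of $\Gamma$ with no edge into $s$. Assign to each $v\ne s$ an integer interval $[\ell_v,h_v]\subseteq[1,m]$. Let $N_v$ count the indices $i$ for which $G$ has a path from $s$ to $v$ whose assigned intervals all contain $i$. For each spectral metric, there are weights with graph $\Gamma$ and inputs making all the ratios $J_v/J_s$ arbitrarily close to $N_v/m$.*

*Proof.* For small $\tau>0$, let $\Omega_i=\tau^{2(m-i)+2}$ and $p_h=\tau^{2(m-h)+1}$. Then
$$\lim_{\tau\to0}\frac{p_h}{e^{j\Omega_i}-1+p_h}=\mathbf 1_{\{i\le h\}}. \tag{6}$$
For large $t$, let $b_0=1$ and $b_i=\exp(t^i)$ for $i\ge1$. Put $\gamma_v=b_{\ell_v-1}^{-2}$. For $v\ne s$, set
$$a_{vv}=1-p_{h_v},\qquad a_{vw}=p_{h_v}\gamma_v/n\quad\text{for each edge }w\to v\text{ of }G,$$
and set all other entries to zero. Every row sum is below $1$. By (6), as $\tau\to0$, $T_v(\Omega_i)$ tends to
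$$\Theta_{vi}=\sum_{P}\ \prod_{w\in P\setminus\{s\}}\frac{\gamma_w}{n}\mathbf 1_{\{i\le h_w\}},$$
where $P$ ranges over the paths of $G$ from $s$ to $v$. Induction along $G$ shows that $\sum_Pn^{-\operatorname{length}(P)}\le1$.

Suppose that $i$ is counted in $N_v$. Then some surviving path has $\gamma_w\ge b_{i-1}^{-2}$ throughout, so
$$(nb_{i-1}^2)^{-n}\le\Theta_{vi}\le1.$$
Hence $\ln(b_i\Theta_{vi})/\ln b_i\to1$ as $t\to\infty$. By (3), $\phi(b_i\Theta_{vi})/\phi(b_i)\to1$.

Otherwise, every surviving path contains a node with $\ell_w>i$, and thus with $\gamma_w\le b_i^{-2}$. Then $b_i\Theta_{vi}\le1/b_i\to0$.

Choose $t$ large and then $\tau$ small, and add the missing edges. With $\mu_i=1/\phi(b_i)$, expression (5) is arbitrarily close to $N_v$ at $v$, and equals $m$ at $s$. Lemma 2 completes the proof. ∎

Our first main result gives the exact worst case on every graph.

**Theorem 1.** *Fix $\Gamma$, $s$, $q$ and a cutset $C$. Let $\kappa$ be the least size of a cutset contained in $C$. For each spectral metric,*
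$$\sup_{A,S}\ \frac{J_q}{\max_{c\in C}J_c}=\kappa,$$
*where $A$ ranges over all admissible matrices with graph $\Gamma$.*

*Proof.* Let $C'\subseteq C$ be a cutset of size $\kappa$. By (4), $\alpha_q\le\max_{c\in C'}\alpha_c$ at each frequency. Since $\phi$ is nonnegative and increasing,
$$J_q\le\sum_{c\in C'}J_c. \tag{7}$$

For the lower bound, give the nodes of $C$ capacity $1$ and everything else infinite capacity. The max-flow min-cut theorem [10] gives an integral flow of value $\kappa$ from $s$ to $q$. Subtract cycles until its support is acyclic, and let $G$ have these edges. The flow splits into $\kappa$ paths, no two of which share a node of $C$.

Assign $[i,i]$ to the nodes of $C$ on path $i$, and $[1,\kappa]$ to all other nodes. Then $N_q=\kappa$ and $N_c\le1$ for $c\in C$. Apply Lemma 3. ∎

**Remark 1.** If there is no edge $s\to q$, we may take $C$ to contain all nodes except $s$ and $q$. Then $\kappa$ is the maximum number of internally disjoint paths from $s$ to $q$. For instance, a distant target well inside a square grid can be almost four times as informative as every other node except an interior source.

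The largest gain at distance $d$ from the source is nonincreasing in $d$ [1]. The best value of a spectral metric can follow any profile.

**Corollary 1.** *Given a spectral metric, $f_1,\dots,f_D\in(0,1]$ and $\varepsilon>0$, there are a network and an input such that $\max_{\operatorname{dist}(s,v)=d}J_v/J_s$ is within $\varepsilon$ of $f_d$ for $d=1,\dots,D$.*

*Proof.* Approximate $f_d$ by $k_d/m$, with integers $1\le k_d\le m$. Let layer $0$ be $\{s\}$. Give layer $d$ one node for each interval of $k_d$ consecutive indices in $[1,m]$. Join consecutive layers completely in both directions, and let $G$ contain the forward edges. The intervals in each layer cover $[1,m]$, so $N_v=k_d$ throughout layer $d$. Apply Lemma 3. ∎

These examples need a very high SNR, so we next restrict it. Let $R(m,\rho)$ be the supremum of $J_q/\max_{c\in C}J_c$ over all networks, cutsets with at most $m$ nodes, and inputs with peak SNR at most $\rho$. Put $R(\rho)=\sup_mR(m,\rho)$.

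The extremal networks here are **tapped delay lines**. Such a network has a chain $s=d_0\to d_1\to\dots\to d_N$ with unit weights. Each cutset node $c_h$, $1\le h\le m$, takes weight $\pi_{hk}\ge0$ from $d_k$, where $\sum_k\pi_{hk}=1$ and $d_N$ is the last tapped node. The target takes weight $1/m$ from each $c_h$. An edge $q\to s$ of small weight $\zeta$ provides strong connectivity. Thus
$$T_{c_h}=z^{-1}\sum_k\pi_{hk}z^{-k},\qquad T_q=\frac{z^{-1}}m\sum_hT_{c_h},$$
and $H_s\to z^{-1}$ uniformly as $\zeta\to0$.

**Theorem 2.** *Consider (2) with $W=1$ or $W=S$, for any continuous, strictly increasing $\phi$ with $\phi(0)=0$.*

*(i) Let $\check\phi$ be the largest convex function below $\phi$ on $[0,\sqrt\rho]$. Then*
$$R(\rho)=\sup_{0<\alpha\le\sqrt\rho}\frac{\phi(\alpha)}{\check\phi(\alpha)}. \tag{8}$$
*In particular, $R(\rho)=1$ if and only if $\phi$ is convex on $[0,\sqrt\rho]$.*

*(ii) For smoothing, information and detection, $R(\rho)=1$ if and only if $\rho\le\rho_*$, where $\rho_*=1/3$, $1$ and $3$, respectively. For every $\rho>\rho_*$, decrescence fails in an eight-node network with a white input and a two-node cutset.*

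*Proof.* (i) Write $R'$ for the right side of (8). The function $\check\phi$ is convex and nonnegative with $\check\phi(0)=0$, so it is nondecreasing. By (4),
$$\phi(\alpha_q)\le R'\check\phi\Big(\sum_c\lambda_c\alpha_c\Big)\le R'\sum_c\lambda_c\phi(\alpha_c). \tag{9}$$
The $\lambda_c$ do not depend on frequency. Integrating therefore gives $R(\rho)\le R'$.

For the converse, take $\beta_1,\dots,\beta_m\in[0,\sqrt\rho]$, not all zero. Choose frequencies such that $\Omega_1,\dots,\Omega_m,\pi$ are rationally independent. By Kronecker's theorem, the vectors $(e^{-jk\Omega_i})_{i=1}^m$, $k\ge0$, are dense in the product of $m$ unit circles. Their convex hull is thus dense in the product of $m$ closed unit discs.

We can therefore choose taps that make $\sum_k\pi_{hk}e^{-jk\Omega_i}$ arbitrarily close to $\beta_{h+i}/\sqrt\rho$ for all $h$ and $i$, with indices taken modulo $m$. Lemma 2, with $b_i=\sqrt\rho$ and $\mu_i=1/m$, gives
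$$R(m,\rho)\ge\frac{\phi\big(\frac1m\sum_i\beta_i\big)}{\frac1m\sum_i\phi(\beta_i)}. \tag{10}$$
Each point $(\alpha,\check\phi(\alpha))$ is a convex combination of two points on the graph of $\phi$. Approximating its coefficients by rationals in (10) gives $R(\rho)\ge R'$.

(ii) The three second derivatives are
$$\frac{2(1-3\alpha^2)}{(1+\alpha^2)^3},\qquad \frac{2(1-\alpha^2)}{(1+\alpha^2)^2},\qquad \frac{2\alpha^2(3-\alpha^2)}{(1+\alpha^2)^3}.$$
So $\phi$ is convex up to $\sqrt{\rho_*}$ and strictly concave beyond it.

Choose $b,\theta>0$ with $\sqrt{\rho_*}<b(1-2\theta)<b<\sqrt\rho$, and let $S=b^2$. Use a delay line with $N=4$ and $m=2$. Give $c_1$ the taps $(\theta/2,1-\theta,\theta/2)$ at $d_1,d_2,d_3$, and give $c_2$ the same taps at $d_0,d_2,d_4$. At $\zeta=0$,
$$\alpha_{c_h}=b(1-\theta+\theta\cos h\Omega),\qquad \alpha_q=\tfrac12(\alpha_{c_1}+\alpha_{c_2}).$$
Thus $J_{c_1}=J_{c_2}$, and strict concavity gives $J_q>J_{c_1}$. This inequality and the SNR bound persist for small $\zeta>0$. ∎

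The effects of cutset size and SNR combine into one asymptotic law.

**Theorem 3.** *For each spectral metric, as $\rho\to\infty$ and uniformly in $m$,*
$$R(m,\rho)=(1+o(1))\,\Lambda,\qquad \Lambda=\max_{l=1,\dots,m}\frac{l\,\phi(\sqrt\rho/l)}{\phi(\sqrt\rho)}.$$
*In particular, $R(\rho)\sim\sigma\sqrt\rho/\phi(\sqrt\rho)$, where $\sigma=\max_{\alpha>0}\phi(\alpha)/\alpha$.*

*Proof.* Applying (10) to the $l$-tuple $(\sqrt\rho,0,\dots,0)$ gives $R(m,\rho)\ge\Lambda$.

For the upper bound, let $e(\alpha)=\alpha\phi'(\alpha)/\phi(\alpha)$. The three functions $\alpha\phi'(\alpha)$ are
$$\frac{2\alpha^2}{(1+\alpha^2)^2},\qquad\frac{2\alpha^2}{1+\alpha^2},\qquad\frac{2\alpha^4}{(1+\alpha^2)^2}.$$
Each is a log-concave function $F$ of $t=\ln\alpha$. Since $1/e(\alpha)=\int_0^\infty F(t-r)/F(t)\,dr$, the function $e$ is nonincreasing. It falls from $2$ or $4$ to $0$. Hence $\phi(\alpha)^{1/4}/\alpha$ is nonincreasing, and $\phi^{1/4}$ is subadditive.

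Choose $\alpha_*$ with $e(\alpha_*)=1$, so that $\phi(\alpha_*)=\sigma\alpha_*$. Define $\psi(\alpha)=\sigma\alpha$ for $\alpha\le\alpha_*$, and $\psi=\phi$ beyond $\alpha_*$. Then $\psi\ge\phi$ and $\alpha\psi'/\psi=\min(1,e)$. It follows that $\psi$ is concave and subadditive. It also follows that $\psi(\lambda\alpha)/\psi(\alpha)$ is nondecreasing in $\alpha$ for $0\le\lambda\le1$.

Assume $\rho\ge\alpha_*^2$. At each frequency, split $\sum_c\lambda_c\alpha_c=\xi+\xi'$, where $\xi$ collects the terms with $\alpha_c>\alpha_*$. Then
$$\phi(\xi)\le\sum_{\alpha_c>\alpha_*}\psi(\lambda_c\alpha_c)\le\sum_c\frac{\psi(\lambda_c\sqrt\rho)}{\phi(\sqrt\rho)}\,\phi(\alpha_c).$$
By concavity, the coefficients on the right sum to at most
$$\Lambda'=m\,\psi(\sqrt\rho/m)/\phi(\sqrt\rho).$$

The argument for (9) gives $\phi(\xi')\le R_0\sum_c\lambda_c\phi(\alpha_c)$, with $R_0=R(\alpha_*^2)$. This constant is finite, because $\phi$ is comparable to $\alpha^2$ or $\alpha^4$ on $[0,\alpha_*]$. Subadditivity of $\phi^{1/4}$ and Minkowski's inequality now give
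$$R(m,\rho)^{1/4}\le(\Lambda')^{1/4}+R_0^{1/4}. \tag{11}$$
If $m\le\sqrt\rho/\alpha_*$, the choice $l=m$ shows that $\Lambda'\le\Lambda$. Otherwise, $l=\lfloor\sqrt\rho/\alpha_*\rfloor$ shows that $\Lambda'\le(1+o(1))\Lambda$.

For uniformity, it suffices to consider sequences with $\rho\to\infty$ along which $m$ is constant or tends to infinity. If $m$ is constant, then $\Lambda\to m$ by (3), while $R(m,\rho)\le m$ by (7). If $m\to\infty$, then $\Lambda\to\infty$ by (3), and the last term of (11) is negligible. ∎

Fixed-lag estimation behaves differently, because interference can cancel at the target. It has no positive SNR threshold, and no bound in terms of cutset size once that size is at least two.

**Theorem 4.** *Fix any lag $\Delta$ and any $\rho>0$. If the peak SNR is at most $\rho$, then*
$$K_q\le(1+\rho)\max_{c\in C}K_c.$$
*The factor $1+\rho$ cannot be reduced, even for two-node cutsets.*

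*Proof.* Let $r_v(k)=E[u(0)x_v(k)]$ for $k\le\Delta$, and $r_v(k)=0$ otherwise. Since the optimal estimator is linear,
$$K_v=\sup_f\Big\{2\sum_kf(k)r_v(k)-\big\langle(1+\alpha_v^2)|\hat f|^2\big\rangle\Big\}. \tag{12}$$
Here $f$ ranges over real square-summable sequences supported on $k\le\Delta$, and $\hat f$ is its Fourier transform. Therefore
$$\|r_v\|_2^2/(1+\rho)\le K_v\le\|r_v\|_2^2.$$
The causal identity in (4) gives $\|r_q\|_2\le\sum_c\lambda_c\|r_c\|_2$. This proves the upper bound.

For the example, let $S_0$ be a nonzero even trigonometric polynomial of degree $L$, with $0\le S_0\le\rho$ and Fourier coefficients $r^0(k)$. Take an integer $M>L+|\Delta|+1$ and a small $\eta>0$, and set
$$S=S_0\cdot(1-2\eta+\eta\cos2M\Omega).$$
The input autocovariance is $(1-2\eta)r^0(k)+\frac\eta2r^0(k-2M)+\frac\eta2r^0(k+2M)$.

Use a tapped delay line with $m=2$, initially with $\zeta=0$, such that
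$$x_{c_h}(k)=\eta\,u(k-M)+(1-\eta)\,u(k-3M-h),\qquad h=1,2.$$
The sequence $E[u(0)x_{c_h}(k)]$ is a combination of shifts of $r^0$. One is centered at $-M$, and all others are centered at $M$ or later. The choice of $M$ thus gives
$$r_{c_h}(k)=\tfrac{\eta^2}2r^0(k+M),\qquad r_q(k)=\tfrac{\eta^2}2r^0(k+M-1).$$

In (12), drop the support constraint for the cutset nodes, and take $f=r_q$ for the target. This yields
$$K_{c_h}\le\frac{\eta^4}4\Big\langle\frac{S_0^2}{1+\alpha_{c_h}^2}\Big\rangle,\qquad K_q\ge\frac{\eta^4}4\big\langle S_0^2(1-\alpha_q^2)\big\rangle.$$
Moreover,
$$\alpha_{c_h}^2\ge(1-2\eta)^2(1-3\eta)S_0,\qquad \alpha_q^2\le\rho\big(\eta+|\cos(\Omega/2)|\big)^2.$$

Let $\eta\to0$. Next, let $S_0$ tend to $\rho\mathbf 1_{\{|\Omega|\ge\pi-\theta\}}$ through its Fejér means. Finally, let $\theta\to0$. The resulting lower bound on $K_q/\max_hK_{c_h}$ tends to $1+\rho$.

For each such network, (12) is continuous in $\zeta$ at $0$. Since $S\le(1-\eta)\rho$, a small $\zeta>0$ also preserves the SNR bound. ∎

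The examples so far use asymmetric weights. We now show that symmetry does not restore decrescence, first on a prescribed graph.

**Theorem 5.** *Let $\Gamma$ be a connected undirected graph with $\operatorname{dist}(s,q)\ge3$ and with $m$ internally disjoint paths from $s$ to $q$. For each spectral metric and $\varepsilon>0$, there are a symmetric $A$ with graph $\Gamma$ and an input such that $J_q\ge(m-\varepsilon)J_v$ for every $v\ne q$ with $\operatorname{dist}(s,v)\ge2$.*

*Proof.* Use $\Omega_i$ and $p_h$ from (6). Let $f_h$ be the first internal node of path $h$, and give it self-weight $1-p_h$. Give the edges of path $h$ the following symmetric weights:

- $p_ht^{-2h}/2$ on the first edge;
- $\delta$ on the second edge;
- $\eta$ on the last edge;
- $1/4$ on any others.

Set $a_{qq}=1-2m\eta$, and set all remaining entries to zero. For $t\ge1$, all row sums are below $1$ when $\eta$, $\tau$ and then $\delta$ are small.

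Let $\delta\to0$ and then $\tau\to0$. By (6), $T_{f_h}(\Omega_i)\to\frac12t^{-2h}\mathbf 1_{\{i\le h\}}$. At the nodes after the $f_h$, the values $T_v(\Omega_i)/\delta$ tend to the static response of that subnetwork to these injections. The static equation at $q$ says that its value is $1/(2m)$ times the sum of the values at its $m$ path neighbors.

Now let $\eta\to0$, which decouples the equations on different paths. For each internal node $v$ after $f_h$ on path $h$, we obtain
$$T_v(\Omega_i)/\delta\to\gamma_v\,t^{-2h}\mathbf 1_{\{i\le h\}},$$
where $\gamma_v>0$ does not depend on $t$.

Choose $b_i=t^{2i+1}/\delta$ and $\mu_i=1/\phi(t)$. The limiting amplitude $b_i|T_v(\Omega_i)|$ has order $t$ on path $i$ after $f_i$, including at $q$. It is $O(1/t)$ at the corresponding internal nodes of the other paths, and zero off the paths.

As $t\to\infty$, (3) shows that (5) tends to $m$ at $q$. It tends to $0$ or $1$ at every other node except possibly $s$ and the $f_h$. Add the missing edges symmetrically and apply Lemma 2. ∎

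If the graph may be chosen, the input can be white as well.

**Theorem 6.** *For every $m\ge2$ and $\varepsilon>0$, there is a symmetric network with a white input and an $m$-node cutset such that $J_q\ge(m-\varepsilon)\max_{c\in C}J_c$ for all three spectral metrics. In this network, the smoother at $q$ explains at least a fraction $1-\varepsilon$ of the input variance.*

*Proof.* Let $A_0$ be the matrix of a star that joins $q$ to $c_1,\dots,c_m$ with weight $\delta=1/(2m)$ and has no self-weights. Its spectral radius is at most $1/2$.

Let $F_1,\dots,F_m$ be any real Laurent polynomials in $z$, and put $F_q=\delta z^{-1}\sum_hF_h$. Injecting $V_h=zF_h-\delta F_q$ at each $c_h$ would produce the responses $F_h$ at $c_h$ and $F_q$ at $q$. We show that symmetric networks reproduce the corresponding metric values.

First, we make the coefficients of the injections positive. Add to each $V_h$ the scaled Fejér kernel
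$$B_N=M\sum_{|k|<N}(1-|k|/N)z^k.$$
For a large fixed $M$ and all large $N$,
$$z^{-N}(V_h+B_N)=\sum_{k=1}^{2N-1}\pi_{hk}z^{-k},\qquad \pi_{hk}>0.$$
Apart from the common delay, the responses change by $O(B_N)$ pointwise. We have $B_N\ge0$, $\langle B_N\rangle=M$, and $B_N\to0$ for $\Omega\ne0$. Since $\phi(\alpha)=O(\sqrt\alpha)$, the metric integrands are bounded in $L^2$ and converge almost everywhere. Their means therefore tend to $\langle\phi(|F_h|)\rangle$ and $\langle\phi(|F_q|)\rangle$ as $N\to\infty$.

Second, we realize these injections. For each pair $(h,k)$, join $s$ to $c_h$ by a new path with $k$ internal nodes. Give all its edges the symmetric weight $(\eta\pi_{hk})^{1/(k+1)}$, and use no self-weights. For small $\eta$ the network is admissible, and $\{c_1,\dots,c_m\}$ is a cutset.

Eliminating the internal nodes of this path couples its ends by $\eta\pi_{hk}z^{-k}(1+o(1))$ and changes their diagonal terms by $o(1)$. These estimates are uniform on the unit circle as $\eta\to0$. With the white input $S=\eta^{-2}$, the amplitudes at $c_h$ and $q$ therefore converge uniformly to those of the driven star.

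Thus $J_{c_h}/W$ and $J_q/W$ can be made arbitrarily close to $\langle\phi(|F_h|)\rangle$ and $\langle\phi(|F_q|)\rangle$.

Finally, partition $[-\pi,\pi]$ into $m$ symmetric bands $E_h$ of equal measure, and let $F_h$ approximate $b\mathbf 1_{E_h}$ in $L^1$. The two values tend to $\phi(b)/m$ and $\phi(\delta b)$. Letting $b\to\infty$ and using (3) proves both claims. ∎

## IV. Example

The failure is already visible in a six-node tapped delay line. With the nodes ordered as $s,d_1,d_2,c_1,c_2,q$, let
$$A=\begin{bmatrix}0&0&0&0&0&\zeta\\1&0&0&0&0&0\\0&1&0&0&0&0\\ \frac12&\frac12&0&0&0&0\\ \frac12&0&\frac12&0&0&0\\0&0&0&\frac12&\frac12&0\end{bmatrix}.$$
Take a white input $S=\rho$, and consider the limit $\zeta\to0$. Then
$$\alpha_{c_h}^2=\rho\cos^2(h\Omega/2),\qquad \alpha_q^2=\tfrac{\rho}{16}|2+z^{-1}+z^{-2}|^2.$$
The signal power falls from $\rho/2$ on the cutset to $3\rho/8$ at the target, in agreement with [1].

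The smoother leaves a fraction $\langle1/(1+\alpha_v^2)\rangle$ of the input variance unexplained. At either cutset node this is $1/\sqrt{1+\rho}$. At the target it is less than $\langle\alpha_q^{-2}\rangle=6/\rho$, by the variance formula for a second-order autoregression.

The target is therefore better whenever $\rho\ge37$. At $\rho=10^4$, its error is below $0.06\%$, against about $1\%$ on the cutset. The reason is that each cutset response has a zero on the unit circle, while their average has none.

## V. Applications of the Analysis

### A. Sensor Placement Near a Source

Suppose that one sensor must be placed outside an inaccessible region containing the source. The nodes just outside that region form a cutset for all remaining sites, so it is tempting to search only among them. Table I shows when this rule is optimal in every network, and the largest factor that it can lose. The lower bounds apply with the delay line as the inaccessible region.

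**Table I.** Worst-case loss at peak SNR $\rho$. Asymptotic entries are for $\rho\to\infty$, with decimal constants rounded.

| Metric | Always optimal if and only if | Worst-case factor |
|---|---|---|
| Fixed-lag estimation | no $\rho>0$ qualifies | $1+\rho$ |
| Smoothing | $\rho\le1/3$ ($-4.8$ dB) | $\sim\frac12\sqrt\rho$ |
| Information | $\rho\le1$ ($0$ dB) | $\sim0.805\sqrt\rho/\ln\rho$ |
| Detection | $\rho\le3$ ($+4.8$ dB) | $\sim0.474\sqrt\rho/\ln\rho$ |

### B. Propagation Stability and Concealment

Every network in this article is strictly propagation stable in the sense of [1]. Yet Corollary 1 gives networks in which the best available information rate nearly doubles at each step beyond the first layer, over any prescribed number of steps. Propagation stability therefore does not imply that an input is better concealed from distant observers. Bounds on individual cutset nodes do protect the nodes behind them, but only with the additional factors of Theorems 1–4.

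## VI. Conclusions

For spectral metrics of the form (2), cutset decrescence holds in every network exactly as far as the integrand is convex in the signal amplitude. For the three statistical metrics studied, we found the worst failure on each graph, at each SNR, and asymptotically under joint limits on cutset size and SNR. Fixed-lag estimation can violate decrescence at every SNR, by the sharp factor $1+\rho$. The exact factor on a prescribed graph remains open when the weights must be symmetric or the input must be white.
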